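# Augmenting Without Violating: A PTAS for Euclidean Spanning Trees with Lower and Upper Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ points in $\mathbb{R}^d$, each with a lower and an upper bound on its degree, we look for a shortest spanning tree that respects all the bounds. For general edge costs, efficient algorithms must violate such bounds unless P = NP. We show that for Euclidean costs in any fixed dimension no violation is needed. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm meets every bound exactly and returns a tree of length at most $1+\varepsilon$ times the optimum.

The bounds are arbitrary, so the degree of every point may be prescribed. Even for a uniform upper bound of 3 or 4 in the plane, the best published scheme we know of, due to Arora and Chang, takes quasi-polynomial time.

The obstacle is that degree bounds can force large flows across every separator. We therefore apply dynamic programming only to augmentations of a current tree. The main step shows that the difference between two trees splits, at negligible cost, into sparse augmentations, each of which is feasible on its own.

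**Keywords** Approximation schemes · Degree-bounded spanning trees · Augmenting paths · Geometric transportation

## 1 Introduction

We consider the problem of connecting a set $V$ of $n$ points in $\mathbb{R}^d$ by a shortest spanning tree in which each point $v$ has degree between $B_L(v)$ and $B_H(v)$. It contains the travelling salesman path problem. It also contains the degree-3 and degree-4 minimum spanning tree problems, which are NP-hard in the plane [12, 18].

Chaudhuri, Rao, Riesenfeld and Talwar [8] studied two-sided bounds for general edge costs. Guided by an analogy with bipartite matching, they used augmenting paths to obtain optimal cost and additive degree error $O(\log n/\log\log n)$ in quasi-polynomial time. Goemans [13] reduced the error to two, and Singh and Lau [19] to one, both in polynomial time. For general costs this last unit cannot be removed unless P = NP.

We ask when the error can be moved out of the degrees and into an arbitrarily small factor in the cost. The triangle inequality is not enough, since the metric travelling salesman problem is APX-hard. We prove that Euclidean space of any fixed dimension is enough.

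**Theorem 1** *Fix $d$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given $n$ rational points in $\mathbb{R}^d$ with arbitrary lower and upper degree bounds, either reports correctly that no spanning tree satisfies the bounds, or finds one that does and has Euclidean length at most $1+\varepsilon$ times the minimum.*

The exponent of the running time depends on $d$ and $\varepsilon$, and the algorithm is not meant to be practical.

### 1.1 Previous Techniques

Constant-factor algorithms for upper bounds start from a minimum spanning tree and repair it [7, 10, 16]. Fekete et al. [10] express the repair as a network flow. The schemes of Arora [1] and Mitchell [17] for the travelling salesman problem instead patch a tour so that it has a simple interface with each box of a dissection. Arora and Chang [2] extended Arora's method to degree-restricted trees, obtaining a quasi-polynomial scheme.

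Patching cannot handle general bounds. Direct a tree towards a root. The number of edges leaving a set $X$ that avoids the root, minus the number entering it, equals $\sum_{v\in X}(2-\deg v)$. With prescribed degrees this number is fixed by the input, and it can be of order $n$. Moreover, the edges carrying this flow visit other points on their way, so transportation and connectivity cannot be optimized separately.

Recording the flow at polylogarithmically many portals takes quasi-polynomial time. Cohen-Addad [9] met the same difficulty in capacitated clustering. His scheme is polynomial in the plane and quasi-polynomial in higher dimensions.

### 1.2 Our Results and Techniques

As in [8], we keep a feasible tree $T$ and search a large neighborhood of it. The difference between $T$ and an optimal tree $T^*$ is a flow. Switching any of its paths respects the degree bounds, but may disconnect the tree. Switching everything inside a box preserves connectivity after a cheap patch, but breaks flow conservation. We need pieces that are nearly unions of paths and also nearly unions of boxes.

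Section 4 constructs them in three steps.

1. In each dense region, we find a scale at which the difference flow is almost an optimal transportation.
2. Paths of such a flow that come close run almost parallel. This lets us regroup them into *tubes* of equal flow, so that a typical small box meets only one tube.
3. We join the tubes end to end into *trains*, which play the role of augmenting paths.

The resulting augmentations are sparse: their length in a ball of radius $\rho$ is at most $\rho\cdot\exp((\log\log n)^{O(1)})$. Section 5 shows that an improving augmentation of this kind can be found in polynomial time.

Several ingredients are borrowed. Portals and the charging of detours to cutting planes come from [1]. Separating dense regions, and letting the dynamic program choose good cuts in sparse ones, follows Bartal, Gottlieb and Krauthgamer [3]. Lemma 2 is a shortcutting argument in the spirit of [10]. Lemma 7 is an approximate form of an estimate for transport rays due to Caffarelli, Feldman and McCann [6].

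### 1.3 Recent Work

Bhattacharya, Farokhnejad and Wang [4] accelerate the additive-one algorithm for unweighted graphs. Bojikian et al. [5] study exact degree constraints under structural parameters. Han, Ismailescu and Kim [14] improve the dimension-free ratio between degree-3 trees and minimum spanning trees. Höckendorff et al. [15] obtain near-minimum spanning trees in doubling metrics whose degree depends on the dimension and on $\varepsilon$. None of these gives an approximation scheme for given bounds.

## 2 Euclidean Spanning Trees with Degree Bounds

**EDBST Problem** Given a set $V\subset\mathbb{R}^d$ of $n$ *terminals* and integers $1\le B_L(v)\le B_H(v)\le n-1$, find a shortest spanning tree $T$ on $V$ with $B_L(v)\le\deg_T(v)\le B_H(v)$ for all $v$.

Any positive integers with sum $2n-2$ are the degrees of a tree. So feasibility is easy to test, and a feasible tree is easy to find. Let OPT be the optimal length, and fix a root $r\in V$.

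### 2.1 Networks

An *arc* is a directed straight segment. For a multiset $A$ of arcs, $c(A)$ is its total length, and $\operatorname{div}A(x)$ is the out-degree of $x$ minus its in-degree.

**Lemma 2** *Let $d_v\ge1$ be integers. Suppose that $\operatorname{div}A$ equals $-d_r$ at $r$, equals $2-d_v$ at every other terminal $v$, and vanishes elsewhere. Suppose that every terminal has a path to $r$ in $A$. Then a spanning tree on $V$ with degrees $d_v$ and length at most $c(A)$ can be found in polynomial time.*

*Proof* The nodes that cannot reach $r$ have zero divergence, and no arc leaves their set. Hence no arc enters it, and we delete them. Fix a spanning arborescence $F$ directed towards $r$. Loops are deleted whenever they appear.

Let $(x,y)$ be an arc outside $F$. By the divergence condition, some arc enters $x$, and at least two do if $x=r$. If an arc $(u,x)$ lies outside $F$, replace it and $(x,y)$ by $(u,y)$.

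Otherwise, if $x$ has a child $u$ whose subtree avoids $y$, make the same replacement and put $(u,y)$ in $F$. In the remaining case $x\ne r$, and $y$ lies in the subtree of the only child $u$ of $x$. Let $p$ be the parent of $x$. Replace $(u,x),(x,p)$ by $(u,p)$ in $F$, and put $(x,y)$ in $F$.

Each step preserves divergences, does not increase the length, and reduces the number of arcs. When only $F$ remains, every non-terminal has one entering and one leaving arc, and we bypass it. □

## 3 Algorithmic Preliminaries

We assume that $d\ge3$, that $\varepsilon\le1/20$, and that $n$ exceeds a constant depending on $d$ and $\varepsilon$. Smaller instances are solved by enumeration. Constants in $O(\cdot)$ may depend on $d$ and $\varepsilon$.

### 3.1 Drawings

Moving each terminal by $\varepsilon\operatorname{diam}(V)/n$ changes the length of any tree by at most $2\varepsilon\,\mathrm{OPT}$. We may therefore place the terminals, one at a time, on an integer grid of polynomial size so that no four are coplanar. Segments on four distinct terminals are then at inverse-polynomial distance or more. Segments with a common end form at least an inverse-polynomial angle.

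After scaling by a further polynomial factor, the terminals lie in the cube $Q_0=\{0,\dots,L-1\}^d$, where $L=n^{O(1)}$ is a power of two, and the following holds.

**(P)** Terminals are at least $n^2$ apart. In the union of any two spanning trees, the portions lying within distance $n^2$ of a different segment have total length at most $\mathrm{OPT}/n$.

Let $a=\lceil 2\sqrt d/\varepsilon\rceil$. To *draw* a tree $T$, direct it towards $r$, divide each edge into equal *pieces* of length between $a$ and $2a$, and round each endpoint $x$ to a nearest lattice point $\hat x$. The result is a multiset $N$ of arcs with lengths in $[a/2,3a]$, and
$$|c(N)-c(T)|\le\varepsilon\, c(T)/2.$$
For a set $U$ of lattice points, $N_U$ denotes the arcs of $N$ with tail in $U$.

### 3.2 Augmentations

Let $T$ be feasible, with drawing $N$. A point of $U$ is an *orphan* if it is a terminal or the head of an arc of $N\setminus N_U$. An *augmentation* $(U,A,z)$ consists of a set $U\subseteq Q_0$, a multiset $A$ of arcs between lattice points, and an endpoint $z$ of a piece of $T$. It must satisfy three conditions.

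- **(A1)** The function $\operatorname{div}A-\operatorname{div}N_U$ vanishes outside $V$. At each terminal $v$ it equals $\deg_T(v)-d_v$ for some $d_v\in[B_L(v),B_H(v)]$.
- **(A2)** No piece on the path of $T$ from $z$ to $r$ is drawn as an arc of $N_U$.
- **(A3)** Every orphan has a path in $A$ to $\hat z$ or to $r$.

Its *value* is $c(A)-c(N_U)+3\sqrt d\,|N_U|$. The last term is at most $3\varepsilon\,c(N_U)$.

**Lemma 3** *An augmentation of value $-\Delta<0$ yields, in polynomial time, a feasible tree of length at most $c(T)-\Delta$.*

*Proof* Delete each piece $(x,y)$ that is drawn in $N_U$, and add the arcs $(x,\hat x)$ and $(\hat y,y)$. Add $A$ and both arcs between $z$ and $\hat z$. Since $N_U$ is nonempty, the change in length is at most the value. By (A1), the divergences are those required in Lemma 2.

From any terminal, follow $T$ until reaching $r$ or a deleted piece $(x,y)$. In the second case $\hat x$ is an orphan, and (A3) and (A2) lead on to $r$. Now apply Lemma 2. □

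### 3.3 Boxes and Sparsity

A *box* $Q\subseteq Q_0$ is a product of integer intervals. Its *size* $s(Q)$ is the number of points on a longest side. The drawing of one edge crosses the boundary of a box at most twice.

A *cut* of $Q$ is a hyperplane at a half-integer coordinate, perpendicular to a longest side, that leaves at least a third of $Q$ on each side. A box of size $s\ge2$ has $\Omega(s)$ cuts.

Let $H$ be the least power of two that is at least $\log_2L$. Let $g$ be the least power of two that is at least $\log_2H$. Thus $H=\Theta(\log n)$ and $g=\Theta(\log\log n)$. Repeatedly cutting $Q_0$ produces a *hierarchy* of depth $O(H)$ whose boxes have bounded aspect ratio. Only $O(1)$ of its boxes of size $\Theta(\rho)$ meet a given ball of radius $O(\rho)$.

A multiset of segments is *$\Gamma$-sparse* if its length inside every ball of radius $\rho\ge1$ is at most $\Gamma\rho$. The *marker* of a box is a segment along one of its longest sides.

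**Lemma 4** *Let $Q_i$ be distinct boxes of a hierarchy, of size at least two, whose markers are $\Gamma_2$-sparse. Let each $X_i$ be $\Gamma_1$-sparse and lie within distance $O(s(Q_i))$ of $Q_i$. Then the union of the $X_i$ is $O(\Gamma_1(\Gamma_2+H))$-sparse.*

*Proof* A ball of radius $\rho$ contains length $O(\Gamma_1\min\{\rho,s(Q_i)\})$ of $X_i$. Among the boxes that contribute, $O(H)$ have size at least $\rho$. The others have their markers in a ball of radius $O(\rho)$, so their sizes sum to $O(\Gamma_2\rho)$. □

## 4 Witnesses to Suboptimality: Sparse Augmentations

Fix a feasible tree $T$ and an optimal tree $T^*$, with drawings $N$ and $N^*$. The objects in this section are used only in the analysis. Set
$$\kappa=H^{-4},\qquad \eta=g^{-2},\qquad \sigma=g^{-4},\qquad \delta=g^{-9},\qquad \Phi_j=\kappa^{-(3d+5)j}.$$
Let $K$ be the least odd integer with $(1-\delta)^{(K-1)/2}\le\kappa$, and let $\Phi=\Phi_{K+3}$. Then $\log\Phi=O(g^{11})$.

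### 4.1 The Reference Hierarchy

Let $\mu(U)=c(N_U)+c(N^*_U)$, and write $\mu=\mu(Q_0)$. An arc of $N$ or $N^*$ *crosses* $Q$ if exactly one of its ends is in $Q$. The ends of these arcs are the *gates* of $Q$, and $\operatorname{cr}(Q)$ is the number of these arcs. Put
$$w(Q)=\mu(Q)+s(Q)\operatorname{cr}(Q).$$

Starting from $Q_0$, we cut every box of size greater than $n$. By Markov's inequality, the cut of $Q$ can be chosen with two properties:

- It separates the ends of $O(\mu(Q)/s(Q))$ arcs that have both ends in $Q$.
- The points of $Q$ within distance $\kappa s(Q)$ of it have $\mu$-mass $O(\kappa\mu(Q))$.

This gives the *reference hierarchy*, and all boxes in Section 4 belong to it. Its leaves are called *bottom* boxes. Each contains at most one terminal, and all its sides have length $\Omega(n)$.

Let $Y$ be the union of the point sets in the second property. An arc first separated by the cut of $Q$ crosses boxes of total size $O(s(Q))$. Hence
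$$\sum_Q w(Q)=O(H\mu),\qquad \mu(Y)=O(\kappa H\mu).\tag{1}$$

Let $D_U$ consist of $N^*_U$ and the reversals of the arcs of $N_U$. The divergence of $D_{Q_0}$ is $\deg_T(v)-\deg_{T^*}(v)$ at each terminal $v$, and zero elsewhere. We represent this number by unit *tokens* at $v$, all of the same sign. A set of tokens is identified with its signed sum.

If $\operatorname{div}A-\operatorname{div}N_U$ is a set of tokens, then (A1) holds. Indeed, each new degree lies between the degrees in $T$ and $T^*$.

The *interface* $\beta_Q$ is $\operatorname{div}D_Q$ minus all the tokens in $Q$. It consists of at most $\operatorname{cr}(Q)$ signed units, located at gates. Interfaces add up when boxes are united.

A *sketch* of $Q$ is a multiset of arcs whose divergence is $\beta_Q$ plus some set of tokens in $Q$. Let $S_Q$ be a shortest sketch, with length $m(Q)$ and token set $t_Q$. We may take $S_Q$ to be a matching of units by straight segments, with no pair consisting of two tokens. Thus it has at most $\operatorname{cr}(Q)$ segments and $|t_Q|\le\operatorname{cr}(Q)$. Segments of length zero are omitted.

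We have $m(Q)\le\mu(Q)$. Moreover, sketches of the boxes in a partition of $Q$ combine into a sketch of $Q$.

### 4.2 Zones and Atoms

We define two kinds of boxes in alternation. The first *atom* is $Q_0$.

Given an atom $C$, consider the maximal boxes $Q\subseteq C$ with $\mu(Q)\ge\Phi s(Q)$. Those that contain at least two terminals are the *holes* of $C$. The *core* $C^\circ$ is $C$ minus its holes. Every hole is called a *zone*.

Given a zone $Z$, let $\mathcal P_j$ be its partition into the maximal boxes that are bottom boxes or satisfy $w(Q)<\Phi_js(Q)$. Then $\mathcal P_j$ refines $\mathcal P_{j+1}$. The numbers $M_j=\sum_{Q\in\mathcal P_j}m(Q)$ are therefore nonincreasing, and $M_1\le\mu(Z)$. By the choice of $K$, some odd $k\le K$ satisfies
$$M_k-M_{k+2}\le\delta M_k+\kappa\mu(Z).\tag{2}$$

Fix such a $k$ for each zone. The boxes of $\mathcal P_k$ are the *atoms* of $Z$. Those of $\mathcal P_{k+1}$ are its *buffers*, and those of $\mathcal P_{k+2}$ are its *blocks*. An atom of $Z$ is *crowded* if $w(C)\ge\Phi_ks(C)$, in which case it is a bottom box.

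Let $M(Z)=M_k$. Let $W(Z)$ be the sum of $w(Q)$ over all boxes from $Z$ down to its atoms. The cores of all atoms partition $Q_0$, and each point lies in $O(H)$ zones.

**Lemma 5** *Let $C$ be an atom that is not crowded.*

(a) *Each hole $Z$ has $\operatorname{cr}(Z)=O(\Phi)$. If $Z\ne Q_0$, then $\mu(Z)=O(\Phi s(Z))$.*

(b) *If $Q\subseteq C$ is not contained in a hole, then the holes inside $Q$ have total size at most $s(Q)$.*

(c) *The arcs of $D_{C^\circ}$ together with the markers of the holes are $O(\Phi)$-sparse.*

*Proof* Call a box *light* if $\mu(Q)<\Phi s(Q)$. Suppose that all proper ancestors of $Q$ inside $C$ are light. An arc crossing $Q$ either crosses $C$, or is separated by a cut of a light box that carries a face of $Q$. There are at most $2d$ such cuts, so $\operatorname{cr}(Q)=O(\Phi)$. If $Q\neq C$, its light parent also gives $\mu(Q)=O(\Phi s(Q))$. This proves (a).

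A box that properly contains a hole is light, which gives (b).

If a box has at most one terminal, every edge touching it crosses it. So a maximal non-light box that is not a hole is touched by $O(\Phi)$ edges. The same holds for every bottom box in $C^\circ$. In particular, every box $Q\subseteq C$ not contained in a hole has $\mu(Q)=O(\Phi s(Q))$.

For (c), cover the part of $C$ near a ball of radius $\rho$ by $O(1)$ boxes of size $O(\rho)$, or by bottom boxes if $\rho<n$. The preceding bounds handle the arcs. Part (b) handles the holes inside these boxes, and only $O(H)$ larger holes are nearby. □

**Lemma 6**

(a) *We have $\sum_ZW(Z)=O(H\mu)$. For $k\le j\le k+2$, the boxes of $\mathcal P_j$ and their ancestors in $Z$ have total size $O(W(Z)/\Phi_j)$.*

(b) *The crowded atoms have total mass $O(\mu/n)$.*

(c) *We have $\sum_ZM(Z)=O(\mu)$.*

*Proof* A box contributes to $W(Z)$ for at most one zone, so (1) gives the first claim. Every proper ancestor $Q$, inside $Z$, of a box of $\mathcal P_j$ has $w(Q)\ge\Phi_js(Q)$. This gives the rest of (a).

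A crowded atom is touched by at least two distinct segments of $T\cup T^*$, so (b) follows from (P).

For (c), let $C$ be an uncrowded atom of $Z$. Decompose $D_C$ into paths and cycles, and keep only the fewer than $\Phi_k$ paths that end at an interface unit. Shortcut each path between its first and last arcs in each hole. The result is a sketch of length at most
$$\mu(C^\circ)+O(\Phi_k)\sum_{\text{holes }Z'}s(Z')\le\mu(C^\circ)+O(\kappa\mu(C)).$$
A crowded atom has $m(C)\le\mu(C^\circ)$. Now sum over all atoms. □

### 4.3 Tubes

Fix a zone $Z$, and let $q=\Phi_{k+1}/\kappa^3$. For a block $G$, the sketches $S_C$ of its atoms together form a sketch of $G$. Its excess length is
$$e_G=\sum_{C\subseteq G}m(C)-m(G).$$
Decompose this sketch into cycles and paths between units. The paths with an end at a unit of $\beta_G$ are the *strands* of $G$. There are at most $\operatorname{cr}(G)$ of them, and they too form a sketch of $G$.

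We build tubes only in blocks that are not bottom boxes. Such a block has fewer than $\Phi_{k+2}$ strands.

**Time.** Any matching of the starting points of the strands to their endpoints is a sketch of $G$. By linear programming duality, there is therefore a 1-Lipschitz function $\lambda:\mathbb{R}^d\to\mathbb{R}$ whose total increase along the strands is at least $m(G)$.

The *defect* of a path is its length minus the increase of $\lambda$ along it. Defects are nonnegative and additive. The defects of the strands and the lengths of the segments not on strands sum to at most $e_G$.

For a strand $\gamma$ from $x$ to $y$ and a *time* $t\in[\lambda(x),\lambda(y)]$, let $\gamma(t)$ be its first point with $\lambda=t$. For an interval $I$, let $\gamma(I)$ be the subpath between the points given by the ends of $I$.

Let $\ell$ be the power of two in $(\kappa s(G)/2,\kappa s(G)]$. A time $t$ is *regular* for $\gamma$ if, for all $0<\rho\le2\ell$, the path $\gamma([t-\rho,t+\rho])$ is defined and has defect at most $\sigma^2\rho$. A segment of a sketch $S_C$ is *regular* if it lies on a strand $\gamma$ and contains $\gamma(t)$ for a regular $t$.

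By the Vitali covering lemma, the irregular times of $\gamma$ have measure at most $4\ell+O(\operatorname{defect}(\gamma)/\sigma^2)$. Since $\lambda$ is 1-Lipschitz, the regular segments of $\gamma$ are at least as long as the measure of its regular times. Hence the irregular segments in $G$ have total length
$$O(\kappa w(G)+e_G/\sigma^2).\tag{3}$$

A strand is *good* for a closed interval $I$ of length at most $\ell$ if $I$ contains one of its regular times.

**Lemma 7** *If $\gamma$ and $\gamma'$ are good for $I$, then for all $t,t'\in I$,*
$$|\gamma(t')-\gamma'(t')|=O\big(|\gamma(t)-\gamma'(t)|+\sigma|I|\big).$$

*Proof* Let $\rho=|t'-t|$ and $x=\gamma(t)-\gamma'(t)$. Put $u=\gamma(t+\rho)-\gamma(t)$ and $v=\gamma(t)-\gamma(t-\rho)$, and define $u',v'$ likewise for $\gamma'$. These four vectors have squared length at most $\rho^2+e$, where $e=O(\sigma^2|I|^2)$.

Since $\lambda$ is 1-Lipschitz, each of
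$$u+v,\qquad u'+v',\qquad u+v'+x,\qquad u'+v-x$$
has length at least $2\rho$. By the parallelogram law, the first two give $|u-v|^2\le4e$ and $|u'-v'|^2\le4e$. Adding the squared lengths of the last two gives
$$|u-v'|^2+|u'-v|^2\le8e+8|x|\sqrt e+2|x|^2.$$
Thus $|u-u'|$ and $|v-v'|$ are $O(|x|+\sqrt e)$. □

**Clusters.** Divide the time axis into *top intervals* of length $\ell$, with a uniformly random offset. Halve these repeatedly, down to length $1/\eta$. From now on, intervals are members of this family.

For a top interval, take the strands that are good for it. Partition them by their positions at its start, using a randomly shifted grid of side $\eta\ell$. The parts are the *root clusters*. A root cluster $S$ receives the *ranks* $1,\dots,|S|$.

A cluster $S$ of an interval $I$ is *active* if $|S|>\kappa q$ and $|I|>1/\eta$. An inactive cluster assigns its ranks bijectively to its strands for all of $I$. An active cluster is partitioned separately for each half $I'$ of $I$, as follows.

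1. Strands that are not good for $I'$ become singletons.
2. The others are partitioned by their positions at the start of $I'$, using a randomly shifted grid of side $10\eta|I'|$.
3. If some ball of radius $\eta|I'|$ contains more than $|S|/2$ of these positions, we fix one such ball. We condition the shift on the concentric ball of twice the radius lying in one grid cell. This event has constant probability. Strands in the larger ball are called *protected*.

The parts are the clusters of $I'$. They receive consecutive subintervals of the ranks of $S$.

By Lemma 7, every cluster of $I$ has diameter $O(\eta|I|)$ at all times in $I$. Also, a cluster can be halved in size only $O(g)$ times before it becomes inactive, since $\Phi_{k+2}/q=H^{O(1)}$.

**Lanes.** Each rank of a root cluster traces a *lane* through its top interval. The lane follows the strand that holds the rank, and makes a straight *jump* when the rank changes hands. Without its jumps, a lane has length $O(\ell)$. This is because a strand in a cluster of $I$ is good for $I$ or for the parent of $I$.

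Divide the ranks into runs of $q$, with a uniformly random offset. Each complete run is a *tube*. Fewer than $2q$ lanes of each root cluster are *spare*, that is, in no tube.

For a tube $\tau$, let $x_\tau$ and $y_\tau$ be lattice points nearest to the first and last positions of one strand of its root cluster. Then $|x_\tau-y_\tau|=\Theta(\ell)$. We extend every lane of $\tau$ by two more jumps, so that it runs from $x_\tau$ to $y_\tau$.

An uncrowded atom $C$, contained in the buffer $C'$, is *eligible* if:

- **(E1)** $s(C)\le\kappa^3s(C')$;
- **(E2)** $C$ is at distance at least $\kappa s(C')/2$ from all cuts bounding $C'$;
- **(E3)** the regular segments of $S_C$ have total length at least $s(C)$.

A tube *captures* an eligible atom if every regular segment of $S_C$ lies entirely in one of its lanes. A segment of an atom's sketch is *loose* unless it is a regular segment of a captured atom.

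**Lemma 8** *For some outcome of the random choices, the jumps and loose segments of all zones have total length $O(\mu/g)$.*

*Proof* We bound the jumps first, and then the loose segments.

*Jumps.* Consider an active cluster $S_0$ of an interval $I_0$ with midpoint $t$. Let $I_1\supset I_2\supset\cdots$ be the subintervals that start at $t$. Let $S_{j+1}$ be the largest part of $S_j$ on $I_{j+1}$, and stop at the first inactive cluster $S_J$. Let $o$ be the position at time $t$ of a strand of $S_J$.

The jumps of the ranks of $S_0$ at time $t$ have total length at most $2\sum_{\gamma\in S_0}|\gamma(t)-o|$. A strand $\gamma\in S_j\setminus S_{j+1}$ contributes $O(\eta|I_{j+1}|)$. We charge this to the pair $(\gamma,I_{j+1})$, where the cluster of $\gamma$ has just been halved. A strand $\gamma\in S_J$ contributes $O(\eta|I_J|)$. We charge this to $(\gamma,I_J)$, where its cluster has become inactive.

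Each pair is charged at most once. For a given strand, each time lies in $O(g)$ charged intervals. The two extra jumps of a lane have length $O(\eta\ell)$. So the jumps in $Z$ have total length $O(\eta g)M(Z)=O(M(Z)/g)$.

*Irregular segments.* By (2) and (3), their length in $Z$ is $O(M(Z)/g+\kappa W(Z)/\sigma^2)$.

*Ineligible atoms.* Crowded atoms are covered by Lemma 6(b).

Each buffer $C'$ contains $O(\kappa^{-3d})$ uncrowded atoms that violate (E1), each of mass at most $\Phi_ks(C')$. By Lemma 6(a), their total mass in $Z$ is $O(\kappa W(Z))$. This includes the uncrowded atoms of bottom blocks.

An atom that satisfies (E1) but violates (E2) lies in $Y$. Over all zones, such atoms have mass $O(\kappa H^2\mu)$. Finally, the regular segments of atoms that violate (E3) have length $O(W(Z)/\Phi_k)$.

*Eligible atoms.* Let $C$ be eligible, and let $X$ be the set of strands with a regular segment in $S_C$. These segments are traversed within a time window of length $O(s(C))$. During this window, the strands of $X$ stay within distance $O(s(C))$ of $C$.

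With probability $1-O(\kappa)$, the window lies inside an interval $I_C$ of length between $s(C)/\kappa$ and $2s(C)/\kappa$. Suppose that it does. Then the strands of $X$ are good for every $I\supseteq I_C$. By Lemma 7, their diameter at the start of $I$ is $O(s(C)+\sigma|I|)$. So the grid used for $I$ splits $X$ with probability
$$O\!\left(\frac{s(C)}{\eta|I|}+\frac\sigma\eta\right),$$
and it cannot split $X$ if all of $X$ is protected.

Suppose that $\gamma\in X$ is unprotected when a cluster $S$ is partitioned for $I$. Then at most $|S|/2$ of the good strands of $S$ are within distance $\eta|I|$ of $\gamma$ at the start of $I$. Any strand that shares a cluster with $\gamma$ on a subinterval $I''$ is within $O(\eta|I''|+\sigma|I|)$ of $\gamma$ at that time, by Lemma 7. Hence, a constant number of levels further down, the cluster of $\gamma$ has been halved or has become inactive.

It follows that $X$ is at risk on only $O(g)$ levels. It is split at or above $I_C$ with probability $O(\kappa/\eta+g\sigma/\eta)=O(1/g)$.

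If $X$ is not split, its cluster becomes inactive at or above $I_C$. To see this, note that each strand in its cluster on $I_C$ passes within $O(\kappa^2s(C'))$ of $C$. By (E2), that strand then runs for length at least $\kappa s(C')/8$ on sketches of atoms inside $C'$. These sketches have total length at most $\mu(C')<\Phi_{k+1}s(C')$. So the cluster has at most $8\Phi_{k+1}/\kappa\le\kappa q$ strands.

Thus the regular segments of $C$ lie in lanes whose ranks belong to a set of at most $\kappa q$ consecutive values. With probability at least $1-\kappa$, these ranks lie in one run. Then $C$ is captured, unless those lanes are spare.

A block has $O(\kappa^{-1}(\eta\kappa)^{-d})$ root clusters. Without their jumps, its spare lanes therefore have length $O(q\kappa^{-2d}s(G))$. By Lemma 6(a), this sums to $O(\kappa W(Z))$.

Summing all contributions and using Lemma 6, the expected total is $O(\mu/g+\kappa H^2\mu+\mu/n)=O(\mu/g)$. □

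Fix such an outcome. We now tidy the lanes in two ways.

First, for each maximal subinterval $J$ of the top interval for which a strand $\gamma$ is not good, replace the whole segments lying inside $\gamma(J)$ by one straight arc. These segments are irregular. No lane enters or leaves $\gamma$ strictly inside $J$, and no length increases.

Second, round the ends of all jumps to lattice points. A lane keeps each strand for time at least $1/\eta$, so this adds $O(\eta M(Z))$ in total.

*Every lane is now $O(H/\eta)$-sparse.* Its arcs can be assigned to intervals so that each interval $I$ receives $O(1/\eta)$ arcs. These arcs have total length $O(|I|)$ and lie within $O(|I|)$ of a point with $\lambda\in I$. Since $\lambda$ is 1-Lipschitz, the intervals of any one length contribute $O(\rho/\eta)$ to a ball of radius $\rho$.

### 4.4 Trains

**Lemma 9** *The uncrowded atoms of each zone $Z$ can be partitioned into ordinary groups and one, possibly empty, boundary group. Each group has a multiset $F$ of arcs between lattice points, called its filler, and the following hold.*

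(a) *The divergence of $F$ together with the sketches $S_C$ of the group is a set of tokens, plus $\beta_Z$ in the case of the boundary group. These tokens belong to the sets $t_C$ of atoms of $Z$.*

(b) *Ignore directions, and regard the gates and the locations of $t_C$ of each atom in the group as joined to each other. Then $F$ connects all atoms of an ordinary group. In the boundary group, it connects each atom to a gate of $Z$.*

(c) *The filler and the markers of the group's atoms are $\Phi^{O(1)}$-sparse, and lie within $O(s(Z))$ of $Z$.*

(d) *The fillers of all zones have total length $O(\mu/g)$.*

*Proof* The strands of all blocks of $Z$ have total divergence $\beta_Z$ plus a set of tokens. We first collect these signed units into *packets*, each consisting of $q$ units of one sign.

Assign at most $2\operatorname{cr}(G)$ units to each block $G$, namely its tokens and the units of $\beta_Z$ that come from arcs touching it. Move each unit by $O(\kappa s(G))$ to a grid of $O(\kappa^{-d})$ lattice points in $G$. Form as many packets as possible at each grid point.

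Move the remaining units to a central lattice point of $G$, and form packets again. Continue up the hierarchy to $Z$, passing on fewer than $2q$ units from each box. The total charge is zero, so the units left at the end cancel.

Join each unit to its final position by a straight *feeder*. A feeder is directed away from a positive unit and towards a negative one. By Lemma 6(a), the feeders have total length $O(\kappa W(Z))$.

Next we join the tubes. Take the parts of strands not used by tubes, and add the reversals of all feeders and of the unrounded jumps in tubes. The divergence of this multiset is that of the packets, minus that of $q$ copies of each arc $(x_\tau,y_\tau)$. In particular, it is divisible by $q$.

By integrality of the transportation problem, the same divergence is realized, at no greater length, by $q$ copies of a multiset of straight *links*. By Lemma 8, these copies have total length $O(\mu/g)$ over all zones. The links and the edges $(x_\tau,y_\tau)$ decompose into cycles and into paths from positive to negative packets.

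Call a subpath *slack* if the distance between its ends is less than $\eta$ times its length. In each path, and in each cycle viewed as a closed path, repeatedly remove a minimal slack subpath. Close it into a cycle with a new link, and bridge the gap with the opposite link. Links of length zero are omitted.

Each removal reduces the number of edges. It also shortens the current path by at least a $1-\eta$ fraction of the removed length. So the new links add only an $O(\eta)$ fraction to the total length. Counted with multiplicity $q$, that total is $O(\mu)$.

We call the resulting paths and cycles *trains*. Each train is a path without slack subpaths, plus at most two edges.

A train forms a group with the atoms captured by its tubes. Its filler consists of:

- the lanes of its tubes, with the regular segments of the captured atoms deleted;
- the reversals of the irregular segments of these atoms;
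- $q$ copies of each of its links;
- the feeders of its packets.

The trains whose packets contain a unit of $\beta_Z$ are merged into the boundary group, which also receives the feeders of the units left at the end. Every uncaptured, uncrowded atom $C$ forms an ordinary group by itself, with the reversal of $S_C$ as its filler.

Part (a) holds by construction. Part (b) holds because each deleted segment has both ends among the gates and token locations of its atom. Part (d) follows from Lemma 8 and the bounds above.

It remains to prove (c). By (E3) and the sparsity of lanes, the markers of the atoms captured by one tube are $\Phi^{O(1)}$-sparse. By Lemma 4, so are their sketches. All of this lies within $O(|x_\tau-y_\tau|)$ of $x_\tau$.

In a path without slack subpaths, the edges lying inside a ball of radius $R$ have total length $O(R/\eta)$. Apply this at each of the $O(H)$ dyadic radii $R\ge\rho$. The edges $e$ of a train that lie within $O(|e|)$ of a ball of radius $\rho$ then satisfy
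$$\sum_e\min\{|e|,\rho\}=O(H\rho/\eta).$$
So each train's filler and markers are $\Phi^{O(1)}$-sparse, as it has at most $2q$ feeders. The boundary group contains $O(\Phi)$ trains by Lemma 5(a). □

### 4.5 The Augmentations

**Theorem 10** *There are augmentations $(U_i,A_i,z_i)$ of $T$ with the following properties.*

(a) *The sets $U_i$ are disjoint unions of cores of uncrowded atoms, and each $N_{U_i}$ is nonempty.*

(b) *We have $\sum_ic(N_{U_i})\ge c(N)-O(\mu/g)$ and $\sum_ic(A_i)\le c(N^*)+O(\mu/g)$.*

(c) *The arcs of $A_i$ have length at most $3a$, and $A_i\cup N_{U_i}$ is $\Phi^{O(1)}$-sparse.*

(d) *If $C^\circ$ is one of the cores making up $U_i$, then every gate of $C$ and of its holes has a path in $A_i$ to $\hat z_i$ or to $r$.*

*Proof* *Divergences.* Working from the bottom up, we construct for each uncrowded atom $C$ a set $U_C$ and a multiset $F_C$ such that
$$\operatorname{div}(D_{U_C}\cup F_C)=\beta_C+t_C^+.$$
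Here $t_C^+\supseteq t_C$ is a set of tokens in $C$.

To *expand* a group, let $U$ be the union of the sets $U_C$ of its atoms, and add the multisets $F_C$ to its filler. Then $D_U$ and the enlarged filler have the divergence in Lemma 9(a), plus the tokens $t_C^+\setminus t_C$ of the group's atoms. No token occurs twice.

For an atom $C$, let $U_C$ consist of $C^\circ$ and the sets of the expanded boundary groups of its holes. Let $F_C$ be the union of their enlarged fillers. The divergence is $\beta_C$ plus a set of tokens that includes all tokens in $C^\circ$.

In each hole, the unused tokens have total sign zero, so we can pair them. Whenever a pair contains a token of $t_C$, we add the arc from its positive to its negative token to $F_C$. This ensures $t_C^+\supseteq t_C$. These *pair arcs* have length $O(\Phi_k\mu(C)/\Phi)$, which sums to $O(\kappa H\mu)$. The atom $Q_0$ needs no pair arcs.

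Our candidates $(U,F)$ are the pair $(U_{Q_0},F_{Q_0})$ and all expanded ordinary groups. The core of every uncrowded atom belongs to exactly one candidate.

*Patches.* For each zone $Q$, and for each uncrowded atom $Q$ of a zone, take a shortest tree on the following points: its gates, the locations of $t_Q$, and $r$ if $r\in Q$. Call this tree the *patch* of $Q$.

A shortest tree on $j$ points in a cube of side $O(s)$ has length $O(sj^{1-1/d})$ [11], which is $O(s(\kappa j+\kappa^{-d}))$. By Lemma 6(a), all patches together have length $O(\kappa H\mu)$.

For a candidate $(U,F)$, let $A$ consist of $N^*_U$, of $F$, and of two opposite copies of every edge in $F$ and in the patches of its atoms and their holes. Replace every arc not from $N^*$ by a staircase of unit lattice steps that stays within $O(1)$ of it. This changes lengths and sparsity by constant factors.

Condition (A1) holds because $\operatorname{div}A-\operatorname{div}N_U$ is a set of tokens. We discard the candidates with $N_U=\emptyset$. Parts (a) and (b) now follow from Lemmas 6(b) and 9(d).

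*Connectivity.* For the candidate of $Q_0$, set $z=r$. For any other candidate, call the atoms of its ordinary group the *top* atoms. By Lemma 9(b), their gates are mutually reachable in $A$. If a top atom contains $r$, set $z=r$.

Otherwise, consider the endpoints of pieces of $T$ that are drawn at gates of top atoms. Let $z$ be the one nearest to $r$ along $T$. If the path from $z$ to $r$ had an arc with its tail in a top atom, it would leave that atom at a nearer gate. So (A2) holds.

In all cases, the gates of the top atoms reach $\hat z$ or $r$. We extend this downwards. Suppose that it holds for the gates of an atom $C$ of the candidate.

From any terminal in $C$, follow $N^*$ until it leaves $C$ or ends at $r$. The arcs with tail in $C^\circ$ belong to $A$, and each passage through a hole is bridged by the hole's patch. So all terminals of $C^\circ$ reach $\hat z$ or $r$. Every hole contains a terminal, so the gates of every hole do as well. By Lemma 9(b), so do the gates of the atoms in the hole's boundary group.

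This proves (d). Every orphan is a terminal or one of these gates, so (A3) holds too.

*Sparsity.* The *body* of an atom $C$ consists of $D_{C^\circ}$, its patch, its pair arcs, and the patches and markers of its holes. Each patch has $O(\Phi)$ edges. By Lemmas 4 and 5, every body is $\Phi^{O(1)}$-sparse.

A candidate uses at most one group from each zone. Call the filler of that group, together with the bodies of its atoms, the *layer* of the zone. By Lemmas 4 and 9(c), every layer is $\Phi^{O(1)}$-sparse. We count the body of $Q_0$ as a layer of size $L$.

Fix a ball of radius $\rho<L$. Only $O(H)$ layers of size at least $\rho$ come within $O(\rho)$ of it. Now consider the zones of size less than $\rho$ that the candidate uses near the ball. Each maximal one has its marker in one of the large layers, unless it is the zone of the top atoms. So the maximal ones have total size $\Phi^{O(1)}\rho$.

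The zones nested inside such a zone $Z$ have total size $O(H\mu(Z)/\Phi)=O(Hs(Z))$, by Lemma 5(a). The layer of a zone $Z'$ has length $\Phi^{O(1)}s(Z')$. Hence the ball contains total length $\Phi^{O(1)}\rho$, which proves (c). □

## 5 Trees with Degree Bounds: A Polynomial Time Algorithm

### 5.1 The Search Algorithm

The procedure Search is a dynamic program over *all* boxes in $Q_0$ and all their cuts, down to single points. It is run once for each choice of $z$. Its parameters are a sufficiently large constant $b$, a sufficiently large $\Gamma=\Phi^{O(1)}$, and $p=g^{O(1)}$. They depend only on $L$, $d$ and $\varepsilon$.

The *collar* of a box is the set of points of $Q_0$ within $\ell_\infty$-distance $3a$ of both the box and its complement in $Q_0$. Let $\bar s(Q)$ be $s(Q)$ rounded up to a power of two. The symbol $\top$ stands for the target set $\{\hat z,r\}$. A *state* of $Q$ has five parts.

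1. A *trace*, which describes $U$ on the collar by a Boolean combination of at most $b$ boxes.
2. A set of at most $p$ *ports*. These lie within $\ell_\infty$-distance $\bar s(Q)+3a$ of $Q$, on the grid of spacing $\max\{1,\bar s(Q)/H^2\}$.
3. An integer *excess* in $[-\Gamma,\Gamma]$ at each port.
4. A relation on the ports and $\top$, recording paths that have already been built.
5. A set of *pending* ports. Every orphan in $Q$ must already have a path to $\top$ or to a pending port.

At a single point $v$, the trace determines whether $v\in U$, whether $v$ is an orphan, and the value of $\operatorname{div}N_U(v)$. We reject traces that violate (A2) at $v$.

We then try every admissible $d_v$, if $v$ is a terminal, and all multiplicities up to $\Gamma$ for the arcs of length at most $3a$ that leave $v$. The excess must equal the divergence of these arcs, minus the divergence that (A1) requires at $v$. Parts 4 and 5 are checked directly. The cost is the contribution to the value of all arcs with tail $v$, added or removed.

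For a larger box, we try every cut and every pair of states of its two parts. We also try every multiset of *connector* arcs, with multiplicities up to $\Gamma$, among the ports of the three states. The connectors are added to $A$ and to the cost. We require that:

- the three traces agree wherever they overlap;
- the new excess equals the sum of the two old excesses and the divergence of the connectors;
- the new relation is contained in the reflexive transitive closure of the old relations and the connectors;
- in this closure, every old pending port leads to $\top$ or to a new pending port.

Search returns a cheapest solution for $Q_0$ with no ports.

**Lemma 11** *Search runs in polynomial time and returns an augmentation.*

*Proof* Let $x$ and $y$ be points within distance $3a$. Then $y$ lies in the collar of every box that contains exactly one of them. So all single points use the same set $U$.

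By induction, each state correctly describes the arcs chosen below it. At $Q_0$ there is no excess and no pending port, which gives (A1) and (A3). Condition (A2) was checked at the single points.

There are polynomially many boxes, cuts, traces and choices of $z$. The number of remaining choices in a transition is $\exp(O(p^2\log\Gamma))=\exp(g^{O(1)})=n^{o(1)}$. □

**Lemma 12** *For each augmentation $(U,A,z)$ of Theorem 10, the value found by Search is at most $(1+\varepsilon)c(A)-(1-4\varepsilon)c(N_U)$.*

*Proof* Let $A^+$ consist of $A$ and the reversal of $N_U$. We choose a random hierarchy and modify the augmentation so that it fits the dynamic program. Let $\varepsilon'>0$ be a small constant.

*Choosing the cuts.* The *slab* of a cut of $Q$ is the set of points within $\ell_\infty$-distance $3a$ of both the cut and $Q$.

Partition $Q_0$ into the maximal reference boxes that are bottom boxes or have size at most $\varepsilon's(Q)$. Only $O(1)$ of them lie within $3a$ of $Q$. For each such box $P$, let $C_P$ be the smallest atom containing it. If $P$ is not contained in a hole of $C_P$, call the holes of $C_P$ inside $P$ *relevant*. By Lemma 5(b), the relevant holes have total size $O(s(Q))$.

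By Markov's inequality and Theorem 10(c), at least half of the cuts of $Q$ have both of the following properties, for a suitable $\Gamma_0=\Phi^{O(1)}$:

- The slab meets $O(1)$ relevant holes.
- At most $\Gamma_0$ arcs of $A^+$ cross the hyperplane within $\ell_\infty$-distance $\bar s(Q)+6a$ of $Q$.

Choose one of these cuts uniformly at random, and recurse. Conditioned on the earlier choices, any given hyperplane is chosen for $Q$ with probability $O(1/s(Q))$.

*Traces.* We *drop* a core $C^\circ$ of $U$ if $C$ meets the slab of a box of size at least $s(C)/\varepsilon'$. Dropping means removing the core from $U$ and adding the reversal of $N_{C^\circ}$ to $A$.

Summing over dyadic sizes, a core is dropped with probability $O(\varepsilon')$. We choose $\varepsilon'$ so that this is at most $\varepsilon/4$. The expected increase in value is then at most $\varepsilon\,c(N_U)/2$. Conditions (A1) and (A2) are preserved. Every new orphan is a gate covered by Theorem 10(d), so (A3) is preserved too.

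Consider the slab of $Q$ and one of the boxes $P$ above. The cores of atoms that lie strictly inside $P$ and meet the slab are no longer in $U$. So within the slab, $U\cap P$ is either empty or equal to $P$ minus $O(1)$ relevant holes. Every collar is covered by at most $2d$ slabs. Hence all traces can be described by a constant number $b$ of boxes.

*Ports.* Let $\nu$ be a power of two of order $g\log\Gamma_0$. For each axis-parallel hyperplane at a half-integer coordinate, we bundle the arcs of $A^+$ that cross it. This bundling does not depend on the random hierarchy.

Initially, each arc is a bundle located at its head. For $s=1,2,4,\dots$, perform two steps.

1. Round each location down to the grid of spacing $\max\{1,s/H^2\}$.
2. While two bundles lie in the same dyadic cube of side $\max\{1,s/\nu\}$ and have cardinalities in the same range $[2^j,2^{j+1})$, merge them at the location of one of them.

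Let $\pi_s(e)$ be the location of the arc $e$ after round $s$. It stays in the dyadic cube of side $s$ that contains the head of $e$.

Suppose that this cube contains the heads of at most $\Gamma_0$ crossing arcs. Then it contains $O(\nu^d\log\Gamma_0)$ bundles, and $e$ has taken part in at most $\log_2\Gamma_0$ merges. Summing over the rounds for which this holds,
$$\sum_{s\ge2}\frac{|\pi_s(e)-\pi_{s/2}(e)|}{s}=O\!\left(\frac1H+\frac{\log\Gamma_0}{\nu}\right)=O(1/g).\tag{4}$$

Now let $e\in A$ be first separated by the cut of $Q$, and use the bundling of that hyperplane. After traversing $e$, we insert a detour from its head through $\pi_2(e),\pi_4(e),\dots,\pi_{\bar s(Q)}(e)$ and back. In every box $Q'$ that contains exactly one end of $e$, the arc is represented by the port $\pi_{\bar s(Q')}(e)$.

The outward half of the detour consists of connectors of the boxes containing the tail. The return half consists of connectors of the boxes containing the head. The two halves meet at $Q$.

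The arcs with exactly one end in a given box are separated by $O(1)$ hyperplanes, and their heads lie in $O(1)$ dyadic cubes of the box's scale. So the box has $O(\nu^d\log\Gamma_0)\le p$ ports. Its excesses and connector multiplicities are $O(\Gamma_0)\le\Gamma$.

For each orphan, fix a path in $A$ to $\top$. In each box, declare pending the ports through which the paths of its orphans first leave it. Record all relations that the closure rule permits. Every passage of a path into or out of a box goes through a port, so all the checks succeed.

It remains to bound the cost of the detours. An arc crosses $O(1)$ hyperplanes. For each of them, the probability that it separates the arc in a box with $\bar s(Q)\ge s$ is $O(1/s)$. By (4), the expected detour of each arc of $A^+$ is $O(1/g)$. Every arc has length at least one, so the expected total is $O(c(A^+)/g)\le\varepsilon\,c(A^+)/2$.

The original value is at most $c(A)-(1-3\varepsilon)c(N_U)$. Adding the two expected increases shows that some outcome satisfies the stated bound. □

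### 5.2 The Edbst Algorithm

```
Algorithm Edbst(V, B_L, B_H, ε)

  If no tree satisfies the bounds, report this and stop.
  Round and scale V as in Section 3.1.
  Let T be any feasible tree.
  repeat
      Draw T and run Search.
      if the value found is at most −ε/2
          then replace T by the tree of Lemma 3.
  until no replacement is made.
  Output T.
```

**Fig. 1** Pseudo-code for Edbst

**Lemma 13** *Algorithm Edbst terminates in polynomial time.*

*Proof* The first tree has length $O(nL)$, and each replacement shortens the tree by $\Omega(\varepsilon)$. Each round takes polynomial time by Lemmas 3 and 11. It suffices to compute lengths to inverse-polynomial accuracy, so that values are correct to within $\varepsilon/8$. □

*Proof of Theorem 1* Every tree kept by the algorithm satisfies all the degree bounds. Suppose that $c(T)>(1+12\varepsilon)\mathrm{OPT}$ in the rounded instance.

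We have $\mu\le3c(T)$. For large $n$, Theorem 10(b) therefore gives
$$\sum_i\Big[(1+\varepsilon)c(A_i)-(1-4\varepsilon)c(N_{U_i})\Big]\le(1+2\varepsilon)\mathrm{OPT}-(1-5\varepsilon)c(T)\le-\varepsilon\,c(T).$$

The sets $N_{U_i}$ are disjoint and nonempty, so the sum has at most $|N|\le c(T)$ terms. Hence one term is at most $-\varepsilon$. By Lemma 12, the algorithm does not stop at $T$.

The output thus has length at most $(1+12\varepsilon)\mathrm{OPT}$ in the rounded instance. Moving the terminals back gives a ratio of at most $(1+12\varepsilon)(1+2\varepsilon)+2\varepsilon\le1+20\varepsilon$. Rescaling $\varepsilon$ completes the proof. □
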